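# How much noise can be removed from points on a curve of given length?

Claude

*Autonomous unpublished manuscript*

**Abstract** – We observe $n$ points of an unknown curve of $\mathbb R^d$, $d\ge2$, with given endpoints and length, in Gaussian noise of known variance $\sigma^2$. For this model, Fischer obtained a risk bound of order $\sigma^2$ times a logarithm. We determine the gap between the minimax risk and the risk $\sigma^2$ of the raw data, up to factors depending only on $d$, for every sample size, noise level, length and pair of endpoints. If the length exceeds the distance between the endpoints by $\delta\ge2\sigma$, the fraction of the noise that can be removed from a large sample is of order $(\sigma/\delta)^{2/d}\ln^{1-1/d}(\delta/\sigma)$. An explicit estimator attains the optimal order without knowing the length, up to a term exponentially small in $\sqrt n$. In contrast, projecting the data on a curve, however it is selected, yields a vanishing share of the optimal worst-case gain when $\delta/\sigma\to\infty$ and $n$ is large enough.

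**Index terms** – Principal curves, minimax lower bound, second-order risk, Stein estimation, deconvolution.

**AMS Mathematics Subject Classification:** 62C20, 62G05.

## 1 Introduction

A principal curve, in the sense of Hastie and Stuetzle [12], is a one-dimensional summary of a cloud of points. Kégl, Krzyżak, Linder and Zeger [13] fit it by least squares under a length constraint, which raises the question of choosing the length. Biau and Fischer [3] treat this question for bounded observations. Fischer [8] treats it in the Gaussian model
$$X_i=\theta_i+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\xi_i$ are independent standard Gaussian vectors of $\mathbb R^d$ and $\sigma$ is known.

The candidate curves in [8] join two fixed points $F$ and $G$. Those of length $\ell$ fill an ellipsoid with minor axes $\lambda=\sqrt{\ell^2-FG^2}$. Covering this ellipsoid leads to a penalty, and to a risk bound per coordinate, of order $\sigma^2\ln(\ell^{1/d}\lambda^{1-1/d}/\sigma)$. Two issues are raised in [8]. The bound does not use the fact that all the points lie on the *same* curve (Remark 4.1 there). It also does not tend to zero with $n$, which is attributed to the geometry of the problem.

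The estimator $\hat\theta_i=X_i$ has risk $\sigma^2$, so the logarithm can be removed at no cost. The real question is how far below $\sigma^2$ one can go. Set
$$\delta=\ell-FG,\qquad n_*=1+\frac\delta\sigma\sqrt{\ln\Big(e+\frac\delta\sigma\Big)},\qquad \rho=\sigma+\frac\lambda n+\frac{\delta}{\min(n,n_*)^{1-1/d}}.\tag{2}$$
For $d\geq 2$, we prove that the minimax risk over all curves of length $\ell$ from $F$ to $G$ lies below $\sigma^2$ by an amount of order $\sigma^4/\rho^2$, with constants depending only on $d$. We also show that, when $\delta/\sigma$ and $n$ are large, no choice of penalty allows a principal curve to achieve this gain.

The closest earlier results concern a normal mean restricted to a large domain. Bickel [4] shows that the minimax risk on $[-r,r]$, with unit noise, is $1-\pi^2/r^2+o(r^{-2})$. Berkhin and Levit [2] relate the second-order term in higher dimension to a Dirichlet eigenvalue. These expansions keep the dimension and the shape of the domain fixed, whereas we need bounds that are uniform in $n$ for a generally nonconvex subset of $\mathbb R^{nd}$.

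The square root of a logarithm in (2) has the same origin as in the approximation of Gaussian mixtures by finite ones; see Ma, Wu and Yang [15] and the references there. Barletta and Dytso [1] relate the Fisher information of a Gaussian mixture to the support of its mixing law. Both papers study a given mixture, while here the support must be learned from the sample. Saha and Guntuboyina [17] do learn it, and bound the regret with respect to an oracle Bayes rule. For a general curve and $n$ of order $n_*$, their remainder exceeds the gain we wish to measure. Other related works address first-order rates for denoising under an unknown ordering (Flammarion, Mao and Rigollet [9]), consistent recovery of a rectifiable curve (Delattre and Fischer [6]), and denoising near a smooth manifold (Li and Yao [14]).

Section 2 gives the minimax risk and the adaptive result. Section 3 deals with projection estimators. All proofs are in Section 4.

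## 2 Minimax risk

Throughout, $d\ge2$ and $\ell>FG$, and $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Lengths refer to the Euclidean norm $|\cdot|$; the normalization in [8] divides them by $\sqrt d$. We choose an orthonormal frame $(e_1,\dots,e_d)$ in which $F=0$ and $G=FG\,e_1$. The standard Gaussian densities of $\mathbb R$ and $\mathbb R^d$ are $\varphi$ and $\varphi_d$.

Let $\mathcal C_\ell$ be the set of all $\theta=(\theta_1,\dots,\theta_n)$ whose entries lie, in any order, on some curve of length $\ell$ from $F$ to $G$. Allowing shorter curves gives the same set, since a detour can always be added. Define
$$R(\hat\theta,\theta)=\frac1{nd}\sum_{i=1}^n\mathbb E|\hat\theta_i-\theta_i|^2,\qquad R_n(\ell)=\inf_{\hat\theta}\sup_{\theta\in\mathcal C_\ell}R(\hat\theta,\theta).$$

The lower bound rests on a prior with few atoms and small Fisher information $J(p)=\int p'^2/p$.

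**Lemma 2.1.** *Let $r\ge3$ and $h=(\ln r)^{-1/2}$. There is a probability measure $\nu_r$ on $[-r,r]\cap h\mathbb Z$ such that $J(\nu_r*\varphi)\le C/r^2$.*

The upper bound requires more work. We first show that a curve moves steadily from $F$ toward $G$, except on a part whose length is of order $\delta$ at most.

**Lemma 2.2.** *Let $\mathbf f:[0,\ell]\to\mathbb R^d$ be a curve from $F$ to $G$, parameterized by arc length, with first two coordinates $t(s)$ and $y(s)$. Given $h>0$, call $s$ regular if*
$$t(b)-t(a)\ge(b-a)/2-h$$
*for every interval $[a,b]\subset[0,\ell]$ having $s$ as an endpoint. Then every finite set of irregular parameters can be covered by at most $4\delta/h$ intervals of length $h$. Moreover, the total variation of $y$ is at most $\lambda$.*

To exploit the irregular part, we must count pairs of means at distance at most $h$, even when $h$ is smaller than $\sigma$. We use a deconvolution kernel, in the spirit of Stefanski and Carroll [18].

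**Lemma 2.3.** *Let $0<h,\sigma\le1$ and $B=e^{12\sigma^2/h^2}$. There are a function $K$, a number $0\le\beta\le Ch^d$, and a smooth odd map $V:\mathbb R^d\to\mathbb R^d$ with derivatives of polynomial growth, such that*
$$\operatorname{div}V=K-\beta\varphi_d,\qquad |V(y)|+|\operatorname{div}V(y)|\le CBe^{-3|y|},$$
*and, for every $u\in\mathbb R^d$,*
$$\mathbb EK(u+\sqrt2\sigma\xi_1)\ge\mathbf 1_{\{|u|\le h\}}.$$

These two lemmas lead to a family of directions in which to move the observations, indexed by a trial value $r$ of $\rho$. For $I\subset\{1,\dots,n\}$, write $x_I=(x_i)_{i\in I}$.

**Lemma 2.4.** *There are constants $c_1>0$ and $C_1\ge1$, depending only on $d$, with the following property. For all $r\ge\sigma$ and all $I$, one can construct maps $g_i^r(x_I)\in\mathbb R^d$, $i\in I$, and $S^r(x_I)\in\mathbb R$, not depending on $\ell$, such that:*

*(i) $|g_i^r|\le C_1r$ and, for every $\theta\in\mathbb R^{nd}$,*
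$$\mathbb E\sum_{i\in I}\langle X_i-\theta_i,g_i^r(X_I)\rangle\ge\sigma^2\,\mathbb ES^r(X_I);$$

*(ii) $S^r(x_\emptyset)=0$ and $|S^r(x_I)-S^r(x_{I\setminus\{k\}})|\le C_1n^{1/4}$ for all $k\in I$;*

*(iii) $\mathbb ES^r(X_I)\ge c_1n$ whenever $n\ge64$, $|I|\ge n/4$, $\theta\in\mathcal C_\ell$ and $r\ge C_1\rho$.*

Lemmas 2.1 and 2.4 give the two sides of our main theorem.

**Theorem 2.1.** *For all $n\ge1$, $\sigma>0$ and $\ell>FG$, with $\rho$ defined by (2),*
$$\sigma^2-C\frac{\sigma^4}{\rho^2}\ \le\ R_n(\ell)\ \le\ \sigma^2-c\frac{\sigma^4}{\rho^2}.$$

The scale $r$ can also be selected from the data.

**Theorem 2.2.** *There is an estimator $\tilde\theta$, depending only on $n$, $d$, $\sigma$ and the frame, such that, simultaneously for all $\ell>FG$,*
$$\sup_{\theta\in\mathcal C_\ell}R(\tilde\theta,\theta)\le\sigma^2-c\frac{\sigma^4}{\rho^2}+C\sigma^2e^{-c\sqrt n}.$$

Theorem 2.1 has three consequences for the results of [8].

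First, it limits every oracle inequality over the classes $\mathcal C_\ell$. Whatever the estimator, the remainder attached to the length $\ell$ is at least $\sigma^2(1-C\sigma^2/\rho^2)$. In particular, $R_n(\ell)/\sigma^2\to1$ if and only if $\rho/\sigma\to\infty$.

Second, it quantifies the benefit of having all the points on one curve. Suppose that $FG\le\ell/2$ and $\ell\ge\sigma$. Then
$$1-\frac{R_n(\ell)}{\sigma^2}\asymp\frac{\sigma^2}{\ell^2}\,\min(n,n_*)^{2-2/d}.$$
Additional observations therefore help at a polynomial rate until their spacing $\ell/n$ reaches the order $\sigma/\sqrt{\ln(e+\ell/\sigma)}$. Beyond that point, they change the gain by at most a constant factor.

Third, the width $\lambda$ of the ellipsoid enters only through $\lambda/n$. For large samples, the relevant quantity is the excess length $\delta$. If $\delta\le\sigma$ and $n\ge\lambda/\sigma$, a fixed fraction of the noise can be removed, however wide the ellipsoid. If $\delta\ge2\sigma$ and $n\ge\max(n_*,\lambda/\sigma)$, then
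$$1-\frac{R_n(\ell)}{\sigma^2}\asymp\Big(\frac\sigma\delta\Big)^{2/d}\ln^{1-1/d}\Big(\frac\delta\sigma\Big).\tag{3}$$

As in [8], nothing is assumed about how the points are spread along the curve. We do not treat uniformly distributed points, and we do not identify sharp constants.

## 3 Projection estimators

Call $\hat\theta$ a *projection estimator* if each $\hat\theta_i$ is a point nearest to $X_i$ in a common closed set $A$, which may depend arbitrarily on the data. The estimator of [8] is of this type for every penalty, including a penalty calibrated by the slope heuristics. So is the projection on the output of any other curve-fitting algorithm.

**Theorem 3.1.** *For all $n\ge1$, $\sigma>0$ and $\ell>FG$, there is $\theta\in\mathcal C_\ell$ such that every projection estimator satisfies*
$$R(\hat\theta,\theta)\ge\sigma^2\Big(1-Cn^{-1/(3d)}-Ce^{-c(\delta/\sigma)^{1/d}}\Big).$$

Suppose that $\delta/\sigma\to\infty$ and $n\ge\max\{(\delta/\sigma)^6,\lambda/\sigma\}$. By (3), the worst-case gain of any projection estimator is then at most a vanishing fraction of the optimal gain. In the limit $n\to\infty$, it is at most exponentially small in $(\delta/\sigma)^{1/d}$, while the optimal gain decays polynomially. Since the same $\theta$ works for all projection estimators, even a length chosen with knowledge of $\theta$ would not help.

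## 4 Proofs

We use two classical identities. If $X\sim\mathcal N(\theta,\sigma^2 I_d)$ and $g$ is locally Lipschitz with derivatives of polynomial growth, then $\mathbb E\langle X-\theta,g(X)\rangle=\sigma^2\mathbb E\operatorname{div}g(X)$ (Stein [19]). For a real normal mean with unit noise and prior $\nu$, the quadratic Bayes risk equals $1-J(\nu*\varphi)$ (Brown [5]).

We also use the following bound (see Few [7]).

**(T)** Any $N$ points of $[-r,r]^d$ lie on a closed curve through $0$ of length at most $CrN^{1-1/d}$.

To see this, divide the cube into $\lceil N^{1/d}\rceil^d$ equal cubes, visit their centers successively, and make a detour to each point from the center of its cube. If the resulting length is at most $\delta$, appending the segment $[F,G]$ gives an admissible curve.

### 4.1 Proof of Lemma 2.1

Let $f(t)=(r-|t|)_+$, and give each $t\in h\mathbb Z$ a weight proportional to $f(t)^2$. Then $\nu_r*\varphi$ is proportional to
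$$q(x)=h\sum_{t\in h\mathbb Z}f(t)^2\varphi(x-t).$$
Since $\int q\ge cr^3$, it suffices to show that $\int q'^2/q\le Cr$. Poisson summation gives
$$\Big|h\sum_{t\in h\mathbb Z}\varphi'(x-t)\Big|\le\sum_{k\ne0}\frac{2\pi|k|}he^{-2\pi^2k^2/h^2}\le Ce^{-1/h^2}=\frac Cr.$$

Suppose that $f(x)\ge1$. From $|f(t)^2-f(x)^2|\le|x-t|(2f(x)+|x-t|)$, we get
$$|q'(x)|\le Cf(x)^2/r+Cf(x)\le Cf(x).$$
On the unit interval starting at $x$ and directed toward the origin, $f\ge f(x)/2$. Hence $q(x)\ge cf(x)^2$, and the region $\{f\ge1\}$ contributes at most $Cr$.

On $\{f<1\}$, the Cauchy–Schwarz inequality gives
$$q'(x)^2/q(x)\le h\sum_tf(t)^2(x-t)^2\varphi(x-t).$$
There, $|x-t|\ge f(t)-1$. This region therefore contributes at most $Ch\sum_tf(t)^2e^{-f(t)}\le C$. ∎

### 4.2 Proof of Lemma 2.2

The function $u(s)=s-t(s)$ is continuous and nondecreasing, with $u(0)=0$ and $u(\ell)=\delta$. Each of the given irregular parameters belongs to an interval $[a,b]$ such that
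$$u(b)-u(a)>(b-a)/2+h.$$
Take a minimal subfamily of these intervals with the same union. No point belongs to three of them, so $\sum((b-a)/2+h)\le2\delta$. The union can thus be covered by at most $\sum((b-a)/h+1)\le4\delta/h$ intervals of length $h$.

For any subdivision of $[0,\ell]$, the triangle inequality in $\mathbb R^2$ gives
$$\ell\ge\sum\sqrt{(\Delta t)^2+(\Delta y)^2}\ge\sqrt{FG^2+\Big(\sum|\Delta y|\Big)^2},$$
which proves the last assertion. ∎

### 4.3 Proof of Lemma 2.3

Let $U,U'$ be independent and uniform on the unit ball. Put $\omega=(U-U')/h$, $b=1+2\sigma^2\le3$, $a=8\cdot3^{d/2}$, and
$$K(y)=a\,e^{-|y|^2/2}\,\mathbb E\big[e^{\sigma^2b|\omega|^2}\cos(b\langle\omega,y\rangle)\big].$$
This function is smooth and radial. Since $|\omega|\le2/h$, we have $|K(y)|\le aBe^{-|y|^2/2}$.

Multiplying the $\mathcal N(u,2\sigma^2I_d)$ density by $e^{-|y|^2/2}$ gives $b^{-d/2}e^{-|u|^2/(2b)}$ times the $\mathcal N(u/b,2\sigma^2I_d/b)$ density. With $\psi(v)=\mathbb E\cos\langle U,v\rangle$, it follows that
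$$\mathbb EK(u+\sqrt2\sigma\xi_1)=ab^{-d/2}e^{-|u|^2/(2b)}\psi(u/h)^2.$$
This is nonnegative. It is at least $1$ for $|u|\le h$, because $\psi\ge1/2$ on the unit ball. By Plancherel's theorem, $\psi\in L^2$. Integrating in $u$ shows that $\beta=\int K$ lies in $[0,Ch^d]$.

The radial function $f=K-\beta\varphi_d$ has integral zero. Set
$$V(y)=y\int_0^1t^{d-1}f(ty)\,dt.$$
Then $V$ is smooth and odd, its derivatives have polynomial growth, and $\operatorname{div}V=f$. For $y\ne0$, we also have $V(y)=-y\int_1^\infty t^{d-1}f(ty)\,dt$. The bound on $V$ follows from the first formula for $|y|\le1$ and from the second for $|y|>1$. ∎

### 4.4 Proof of Lemma 2.4

**Step 1: parameters.** Let $\varepsilon\in(0,1)$ be a constant, to be fixed in Step 4 in terms of $d$. The constants in Steps 1–3 may depend on it. Let $m$ be the smallest integer $m\ge1/\varepsilon$ such that
$$h:=r\Big(\frac mn\Big)^{1/d}\ge\frac{10\sigma}{\sqrt{\ln(er/\sigma)}}.$$
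By minimality,
$$h\le\max\Big\{r\Big(\frac2{\varepsilon n}\Big)^{1/d},\frac{20\sigma}{\sqrt{\ln(er/\sigma)}}\Big\}\le Cr.\tag{4}$$

We have $\delta/\sigma\le C(\rho/\sigma)^d\ln^{(d-1)/2}(e\rho/\sigma)$. This is clear if $\delta\le\sigma$. Otherwise, (2) gives $(\rho/\sigma)^d\ge c(\delta/\sigma)\ln^{-(d-1)/2}(e+\delta/\sigma)$. This in turn implies $\ln(e+\delta/\sigma)\le C\ln(e\rho/\sigma)$, and the claim follows. Together with (4) and $\delta/n^{1-1/d}\le\rho$, it yields
$$\frac{\delta m}{hn}=\frac{\delta h^{d-1}}{r^d}\le C\frac\rho r\qquad\text{for }r\ge\rho.\tag{5}$$

Next, $e^{\sigma^2/h^2}\le e\min(n,r/\sigma)^{1/100}$. For $r/\sigma\le n$, this follows from the definition of $h$. For $r/\sigma>n$, it follows from $h\ge rn^{-1/d}\ge\sigma$.

The lemma is invariant under scaling, so we choose the unit of length such that $\max(h,\sigma)=1$. Then $r\ge c$ and $h^{-d}\le Ce^{\sigma^2/h^2}$. Take $B,K,\beta,V$ from Lemma 2.3, and set
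$$M=\varepsilon mh^{-d}=\varepsilon n/r^d\ge1.$$
Considering separately the cases $h=1$ and $\sigma=1$, we obtain
$$BM/m\le Ce^{13\sigma^2/h^2}\le C\min(r,n^{1/4}).\tag{6}$$

**Step 2: construction, and proof of (i).** All indices range over $I$. Let $w(y)=e^{-|y|}$ and $D(z)=\sum_kw(z-x_k)$. Write $D_i$ for this sum without the index $i$, and $D_{ij}$ for the sum without $i$ and $j$. With $z_{ij}=(x_i+x_j)/2$, define
$$\Phi_i(z)=\min\{1,D_i(z)/M\},\qquad\chi_{ij}=1-\min\{1,D_{ij}(z_{ij})/M\}.$$
For every $i$,
$$\sum_{j\ne i}\chi_{ij}e^{-2|x_i-x_j|}\le M+1\le2M.\tag{7}$$
Indeed, among the $j$ with $\chi_{ij}>0$, let $j_0$ minimize $|x_j-x_i|$. Every other such $j$ satisfies $|x_j-z_{ij_0}|\le2|x_j-x_i|$, so these indices contribute at most $D_{ij_0}(z_{ij_0})<M$.

We take $g^r=g^{(1)}+g^{(2)}+g^{(3)}$ and $S^r=S^{(1)}+S^{(2)}+S^{(3)}$, with the following three parts.

*(a) Close pairs in sparse regions.* This part is a deconvolved variant of the mean shift of Fukunaga and Hostetler [11]:
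$$g_i^{(1)}=\frac1m\sum_{j\ne i}\chi_{ij}V(x_i-x_j),\qquad S^{(1)}=\frac1m\sum_i\sum_{j\ne i}\chi_{ij}\operatorname{div}V(x_i-x_j).$$
By (6) and (7), $|g_i^{(1)}|\le Cr$. Since $V$ is odd,
$$\sum_i\langle X_i-\theta_i,g_i^{(1)}\rangle=\frac1m\sum_{i<j}\chi_{ij}\big\langle X_i-X_j-(\theta_i-\theta_j),V(X_i-X_j)\big\rangle.$$
The weight $\chi_{ij}$ depends only on $X_i+X_j$ and on the other observations. It is therefore independent of $X_i-X_j$, which has covariance $2\sigma^2I_d$. By Stein's identity, the last display has expectation $\sigma^2\mathbb ES^{(1)}$.

*(b) Dense regions.* Let $v$ be uniform on the ball of center $0$ and radius $r/\varepsilon$, and set
$$g_i^{(2)}=-\mathbb E_v\int_0^1v\,\Phi_i(x_i+tv)\,dt,\qquad S^{(2)}=\sum_i\big(\Phi_i(x_i)-d!\,\varepsilon\big).$$
Then $|g_i^{(2)}|\le r/\varepsilon$. The function $\Phi_i$ is Lipschitz and does not depend on $x_i$, so
$$\operatorname{div}_{x_i}g_i^{(2)}=\Phi_i(x_i)-\mathbb E_v\Phi_i(x_i+v).$$
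The integral of $w$ is $d!$ times the volume of the unit ball. Thus
$$\mathbb E_v\Phi_i(x_i+v)\le\frac{d!\,n}{M(r/\varepsilon)^d}=d!\,\varepsilon^{d-1}\le d!\,\varepsilon.$$
Stein's identity gives the inequality in (i) for this part.

*(c) Regular parts of the curve.* Sort the $x_i$ by first coordinate, breaking ties by index. Write $i\sim j$ if $i$ and $j$ are adjacent in this order. Let $r'=r+6h$, let $[\,\cdot\,]$ denote truncation to $[-r',r']$, and set
$$g_i^{(3)}=e_2\sum_{j\sim i}\big[\langle x_i-x_j,e_2\rangle\big],\qquad S^{(3)}=\sum_i\sum_{j\sim i}\mathbf 1_{\{|\langle x_i-x_j,e_2\rangle|<r'\}}.$$
By (4), $|g_i^{(3)}|\le Cr$. Stein's identity, applied conditionally on the first coordinates, gives the inequality in (i) for this part, with equality. This proves (i).

**Step 3: proof of (ii).** A prime on $D$, $\Phi$ or $\chi$ refers to the configuration without $x_k$. We partition $\mathbb R^d$ into unit cubes. Removing $x_k$ changes $S^{(3)}$ by at most $6$.

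For $i\ne k$, the difference $|\Phi_i(x_i)-\Phi_i'(x_i)|$ is at most $w(x_i-x_k)/M$, and it vanishes unless $D_i'(x_i)<M$. Each cube contains at most $CM$ points with this last property. Summing over the cubes shows that $S^{(2)}$ changes by at most $C$.

In $S^{(1)}$, the pairs containing $k$ contribute at most $CBM/m$ in absolute value, by (7). For any other pair, $|\chi_{ij}-\chi_{ij}'|\le w(z_{ij}-x_k)/M$, and this difference vanishes unless $\chi_{ij}'>0$. Suppose that a cube $Q$ contains the midpoint $z$ of a pair with $\chi'_{ij}>0$. Then $D'(z)\le M+2$. Since $e^{-|x_i-x_j|}=w(x_i-z_{ij})w(x_j-z_{ij})$,
$$\sum_{i,j\ne k:\ z_{ij}\in Q}e^{-|x_i-x_j|}\le CD'(z)^2\le CM^2.$$
Summing over the cubes shows that $S^{(1)}$ changes by at most $CBM/m$. Now (6) gives (ii).

**Step 4: means with many close neighbors.** Let $I_0$ be the set of $i$ for which at least $m$ indices $j\ne i$ satisfy $|\theta_i-\theta_j|\le h$. We claim that
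$$\mathbb E\big(S^{(1)}+S^{(2)}\big)\ge c_0|I_0|-C_0\varepsilon n,\tag{8}$$
where $c_0=e^{-(1+\sqrt{2d})/2}$ and $C_0$ does not depend on $\varepsilon$.

By (7), the term $\beta\varphi_d$ lowers $S^{(1)}$ by at most a dimensional constant times $h^dMn/m=\varepsilon n$. The independence noted in Step 2 and Lemma 2.3 give
$$\mathbb E[\chi_{ij}K(X_i-X_j)]\ge\mathbf 1_{\{|\theta_i-\theta_j|\le h\}}\mathbb E\chi_{ij}.$$
Moreover, $D_{ij}(z_{ij})\le e^{|x_i-x_j|/2}D_i(x_i)$. Hence $1-\chi_{ij}\le e^{|x_i-x_j|/2}\Phi_i(x_i)$, and so
$$\chi_{ij}+\Phi_i(x_i)\ge e^{-|x_i-x_j|/2}.$$
If $|\theta_i-\theta_j|\le h$, then $\mathbb E|X_i-X_j|\le1+\sqrt{2d}$, and Jensen's inequality gives $\mathbb E\chi_{ij}+\mathbb E\Phi_i(X_i)\ge c_0$. For each $i\in I_0$, average this inequality over $m$ such indices $j$. The remaining terms $\mathbb E[\chi_{ij}K]$ and $\mathbb E\Phi_i$ are nonnegative, so summing over $I_0$ proves (8).

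We now fix $\varepsilon$ so that $C_0\varepsilon\le c_0/128$.

**Step 5: proof of (iii).** Let $N=|I|\ge n/4\ge16$. Relabel $I$ so that $\theta_i=\mathbf f(s_i)$ with $s_1\le\dots\le s_N$, where $\mathbf f$ is as in Lemma 2.2. Write $t_i=t(s_i)$ and $y_i=y(s_i)$.

*Suppose first that at least $N/8$ of the $s_i$ are irregular.* By Lemma 2.2, the corresponding means split into at most $4\delta/h$ groups of diameter at most $h$. Every member of a group of size greater than $m$ belongs to $I_0$. If $C_1$ is large enough, (5) therefore gives
$$|I_0|\ge n/32-4\delta m/h\ge n/64.$$
As $S^{(3)}\ge0$, (8) yields $\mathbb ES^r\ge c_0n/128$.

*Suppose now that fewer than $N/8$ of the $s_i$ are irregular.* Let $j(i)\ne i$ index the observation whose first coordinate is closest to that of $X_i$. Almost surely, $j(i)\sim i$, so each index equals $j(i)$ for at most two values of $i$. Put $A=20\sqrt d$, and discard $i$ in each of the following cases:

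- $i\in\{1,N\}$, or one of $s_{i-1},s_{i+1}$ is irregular;
- one of $|y_{i\pm1}-y_i|$ exceeds $A\lambda/N$;
- one of $\xi_{i-1},\xi_i,\xi_{i+1},\xi_{j(i)}$ has norm greater than $A$.

By Lemma 2.2 and Markov's inequality, the expected number of discarded indices is at most
$$2+N/4+2N/A+5Nd/A^2\le N/2.$$

Take a retained index $i$, and assume that $j=j(i)>i$; the other case is symmetric. Regularity of $s_{i+1}$ gives $t_{i+1}-t_i\ge-h$. By the choice of $j$,
$$t_j-t_i\le|t_{i+1}-t_i|+4A\sigma\le t_{i+1}-t_i+2h+4A\sigma.$$
Using the regularity of $s_{i+1}$ again,
$$|y_j-y_{i+1}|\le s_j-s_{i+1}\le2(t_j-t_{i+1}+h)\le6h+8A\sigma.$$
Consequently, if $C_1$ is large enough,
$$|\langle X_j-X_i,e_2\rangle|\le A\lambda/N+6h+10A\sigma<r'.$$
Thus $\mathbb ES^{(3)}\ge N/2\ge n/8$, and (8) gives $\mathbb ES^r\ge n/8-n/128$.

In both cases, (iii) holds with $c_1=c_0/128$. ∎

### 4.5 Proof of Theorem 2.1

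**Lower bound.** By scaling, take $\sigma=1$. Let $r\ge3$, and let $\eta_1,\dots,\eta_n$ be independent with law $\nu_r^{\otimes d}$. Suppose that, for some deterministic $a_1,\dots,a_n$, the vector $\theta=(a_i+\eta_i)_i$ belongs to $\mathcal C_\ell$ almost surely. Its $nd$ coordinates are independent, so Brown's identity and Lemma 2.1 give
$$R_n(\ell)\ge1-C/r^2.\tag{9}$$
There are three ways to arrange this, each available when the stated radius is at least $3$.

1. Take $a_i=iG/(n+1)$, and put $\eta_0=\eta_{n+1}=0$. Let $L$ be the length of the polygonal line $F,\theta_1,\dots,\theta_n,G$. By the Cauchy–Schwarz inequality, and because the cross terms telescope,
$$L^2\le FG^2+(n+1)\sum_{i=0}^n|\eta_{i+1}-\eta_i|^2\le FG^2+4d(n+1)^2r^2.$$
Hence $r=\lambda/(4\sqrt d\,n)$ is admissible.

2. Take $a_i=0$ and apply (T) to the $n$ points. This shows that $r=c\delta/n^{1-1/d}$ is admissible.

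3. Take $a_i=0$ and apply (T) to all the atoms of $\nu_r^{\otimes d}$. There are at most $(3r\sqrt{\ln r})^d$ of them, so the closed curve has length at most $Cr^d(\ln r)^{(d-1)/2}$. For $r=c\delta/n_*^{1-1/d}$ with $c\le1$, we have $r^d\le c^d\delta\ln^{-(d-1)/2}(e+\delta)$ and $r\le e+\delta$. This radius is therefore admissible if $c$ is small enough.

If the largest of the three radii is at least $3$, it is at least $c\rho$, and (9) gives the result. Otherwise $\rho\le C$, and the result follows from $R_n(\ell)\ge0$.

**Upper bound.** For $n\ge64$, take $I=\{1,\dots,n\}$, $r=C_1\rho$ and $\hat\theta_i=X_i-\tau g_i^r(X_I)$, with $\tau=c_1\sigma^2/(C_1r)^2$. By Lemma 2.4, every $\theta\in\mathcal C_\ell$ satisfies
$$d\big(\sigma^2-R(\hat\theta,\theta)\big)\ge2\tau c_1\sigma^2-\tau^2C_1^2r^2=\frac{c_1^2\sigma^4}{C_1^4\rho^2}.$$

For $n<64$, Lemma 2.2 gives $|\langle\theta_i,e_2\rangle|\le\lambda$. Multiplying the second coordinate of each $X_i$ by $\lambda^2/(\lambda^2+\sigma^2)$ lowers the risk of that coordinate by at least $\sigma^4/(\lambda^2+\sigma^2)\ge\sigma^4/(64\rho)^2$. ∎

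### 4.6 Proof of Theorem 2.2

Assign each index to $I_1$ or $I_2$ by an independent fair coin. Set $\kappa=c_1/4$, $\tau=\kappa/C_1^2$, and $T_a^r=S^r(X_{I_a})$ for $a=1,2$. Let $\hat r_a$ be the smallest $r\in\mathcal R=\{\sigma,2\sigma,4\sigma,\dots\}$ such that $T_a^r\ge2\kappa n$. Define
$$\tilde\theta_i=X_i-\frac{\tau\sigma^2}{\hat r_1^2}\,g_i^{\hat r_1}(X_{I_2}),\qquad i\in I_2,$$
and symmetrically for $i\in I_1$. If no $r$ qualifies, put $\hat r_a=\infty$ and make no correction. Averaging over the coins gives a nonrandomized estimator whose risk is no larger.

Since $|\tilde\theta_i-X_i|\le C\sigma$, the theorem holds for bounded $n$ after enlarging $C$. We may therefore assume that $n$ exceeds a constant depending on $d$.

By Lemma 2.4(ii), $|T_a^r|\le C_1n^{5/4}$, and changing one observation together with its coin changes $T_a^r$ by at most $2C_1n^{1/4}$. The bounded differences inequality [16] gives
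$$\mathbb P\big(|T_a^r-\mathbb ET_a^r|>\kappa n/2\big)\le2e^{-c\sqrt n}.\tag{10}$$
By symmetry, $\mathbb ET_1^r=\mathbb ET_2^r$. Hence $\mathbb P(T_1^r-T_2^r>\kappa n)\le4e^{-c\sqrt n}$.

Let $\theta\in\mathcal C_\ell$, and pick $r_0\in\mathcal R\cap[C_1\rho,2C_1\rho]$. Since $\mathbb P(|I_1|<n/4)\le e^{-n/8}$, Lemma 2.4(iii) gives $\mathbb ET_1^{r_0}\ge3\kappa n$ for large $n$. By (10), $\mathbb P(\hat r_1\le r_0)\ge1/2$.

Now condition on the coins and on $X_{I_1}$, and apply Lemma 2.4(i):
$$\mathbb E\sum_{i\in I_2}\big(|X_i-\theta_i|^2-|\tilde\theta_i-\theta_i|^2\big)\ge\tau\sigma^4\,\mathbb E\big[\hat r_1^{-2}(2T_2^{\hat r_1}-\kappa n)\big].$$
On the event $\{\hat r_1=r\}$, we have $2T_2^r-\kappa n\ge\kappa n$ unless $T_1^r-T_2^r>\kappa n$. The right-hand side is therefore at least
$$\frac{\tau\kappa n\sigma^4}{2r_0^2}-Cn^{5/4}e^{-c\sqrt n}\sum_{r\in\mathcal R}\frac{\sigma^4}{r^2}\ \ge\ cn\frac{\sigma^4}{\rho^2}-C\sigma^2e^{-c\sqrt n}.$$
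The same bound holds for $I_1$. Adding the two and dividing by $nd$ completes the proof. ∎

### 4.7 Proof of Theorem 3.1

Take $\sigma=1$. We construct a prior under which slightly reducing the noise barely changes the law of an observation.

For $a\in(0,1)$, let $\nu$ be the law on $a\mathbb Z$ with weights proportional to $e^{-a|t|}$. Let $\gamma_v$ be the $\mathcal N(0,v)$ density and $p_v=\nu*\gamma_v$. Then
$$\frac{p_v''(x)}{p_v(x)}=\frac{a\sum_{t\in a\mathbb Z}e^{-a(|t|-|x|)}\gamma_v''(x-t)}{a\sum_{t\in a\mathbb Z}e^{-a(|t|-|x|)}\gamma_v(x-t)}.$$
We have $|e^{-a(|t|-|x|)}-1|\le a|x-t|e^{|x-t|}$. As $a\to0$, the numerator therefore tends to $\int\gamma_v''=0$ and the denominator to $1$, uniformly in $x\in\mathbb R$ and $v\in[1/4,1]$. Fix $a$, depending only on $d$, such that $|p_v''|\le p_v/(2d)$ in this range. The heat equation then gives $|\partial_v\ln p_v|\le1/(4d)$.

Let $\eta_1,\dots,\eta_n$ be independent with law $\nu^{\otimes d}$, and independent of the noise. For $0<\tau\le1/2$, let $P$ be the law of $\eta_1+\xi_1$ and $Q$ that of $\eta_1+(1-\tau)\xi_1$. Integrating the last bound from $v=(1-\tau)^2$ to $v=1$ in each coordinate yields
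$$Q\ge(1-\tau/2)P.\tag{11}$$

Let $r=c\delta^{1/d}$. Set $\theta_i=\eta_i$ if $\eta_i\in[-r,r]^d$, and $\theta_i=0$ otherwise. For small enough $c$, applying (T) to the lattice points of this cube shows that $\theta\in\mathcal C_\ell$; if $r<a$, the only such point is the origin. Also, $\mathbb E|\theta_i-\eta_i|^2\le Ce^{-cr}$.

Let $P_n$ and $Q_n$ be the empirical measures of the points $X_i$ and $X_i-\tau\xi_i$. Put $W=W_2(P_n,P)+W_2(Q_n,Q)$, where $W_2$ is the quadratic Wasserstein distance. Theorem 1 of Fournier and Guillin [10] implies that, for $d\ge2$, a law with bounded fifth moment is at expected squared $W_2$-distance at most $Cn^{-1/d}$ from its empirical measure. Applying this before the truncation gives
$$\mathbb EW^2\le C\alpha,\qquad\alpha=n^{-1/d}+e^{-c\delta^{1/d}},$$
uniformly in $\tau$. Take $\tau=\min(1/2,\alpha^{1/3})$, and fix a realization of $\theta$ such that $\mathbb E[W^2\mid\theta]\le C\alpha$.

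Consider a projection estimator with set $A$, and let $\Delta=\operatorname{dist}(\cdot,A)$. The following argument holds for each realization of the noise. Put $u_i=X_i-\hat\theta_i$, so that $|u_i|=\Delta(X_i)$ and $|u_i-\xi_i|=|\hat\theta_i-\theta_i|$. Then
$$\Delta(X_i-\tau\xi_i)^2\le|u_i-\tau\xi_i|^2=\tau|\hat\theta_i-\theta_i|^2+(1-\tau)\Delta(X_i)^2-\tau(1-\tau)|\xi_i|^2.\tag{12}$$

Let $x=\|\Delta\|_{L^2(P_n)}$ and $y=\|\Delta\|_{L^2(Q_n)}$. Since $\Delta$ is $1$-Lipschitz, (11) implies
$$(1-\tau/2)x^2\le(y+W)^2\le\frac{y^2}{1-\tau/2}+\frac{2W^2}\tau.$$
Hence $y^2\ge(1-\tau)x^2-2W^2/\tau$. Averaging (12) over $i$ now gives
$$\frac1n\sum_i|\hat\theta_i-\theta_i|^2\ge\frac{1-\tau}n\sum_i|\xi_i|^2-\frac{2W^2}{\tau^2}.$$
The right-hand side does not depend on $A$. Taking expectations, we obtain
$$R(\hat\theta,\theta)\ge1-\tau-C\alpha/\tau^2\ge1-C\alpha^{1/3},$$
which proves the theorem. ∎
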